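\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage{times}
\usepackage[letterpaper,margin=1.2in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newtheorem{procedure}{Procedure}
\def\qed{\hfill\rule{2mm}{2mm}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\bPhi}{\overline{\Phi}}

\begin{document}

\title{On the Price of Dependence in Controlling Directional Errors for Normal Means}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider declaring the signs of $n$ means from normal statistics with unit variances, subject to familywise control of type 1 and directional errors for every mean vector. Power is measured by the $p$-value cutoff that a procedure reaches, as $n\to\infty$, when the means are drawn from a bounded density. Stepwise procedures reach cutoffs of order $1/n$. For jointly normal statistics whose unknown correlation matrix has largest eigenvalue at most $m=o(n)$, we prove that the best cutoff, uniformly over densities with a given bound, has order $\sqrt{\log(n/m)}/n$. If arbitrary nonnegative correlations are allowed, the order falls back to $1/n$. For the two kinds of block dependence of Guo and Romano (2015), we also find the best constant when the density is continuous at zero and has tails heavier than every normal density. With $m$ internally independent subfamilies and $n^c\le m\le n^{1-c}$ for some $c>0$, the cutoff is governed by $\log(n/m)$. With independent blocks of size at most $m=o(n)$, it is governed by $\min\{\log n,\,2\log(n/m)\}$ on independent data. Protection against arbitrary dependence within blocks of size up to $\sqrt n$ is therefore free to first order. The procedures are explicit and control the error rate in finite samples.
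\end{abstract}

\section{Introduction}

We study procedures that announce the signs of $n$ parameters. A statistic $X_i\sim N(\theta_i,1)$ is observed for each $i$, and a procedure may declare $\theta_i$ positive, declare it negative, or say nothing. A declaration about a parameter equal to zero is a type 1 error. A declaration of the wrong sign is a type 3, or directional, error. The probability of at least one error of either kind is the mixed directional familywise error rate (mdFWER). It must stay below $\alpha$ for every $\theta$ and every joint distribution in a specified class. Subject to this, we want to declare signs at $p$-values as large as possible.

Shaffer (1980) proved that Holm's procedure controls the mdFWER under independence and a condition on the marginal distributions, and Finner (1999) extended this to a large class of closed tests. Bauer et al.\ (1986) recast the problem in terms of pairs of one-sided hypotheses. Guo and Romano (2015) used a version in which exactly one member of each pair is true, in line with the view of Tukey (1991) that effects are never exactly zero. They obtained a stepdown procedure with one-sided critical values $\alpha/(n-i+1+\alpha)$ under independence. They also gave procedures for between-block, within-block and positive dependence. Heller and Solari (2024) developed directional closed testing, using a conditioning argument related to that of Zhao, Small and Su (2019). Adaptive Bonferroni procedures, which estimate the number of true nulls, were studied by Finner and Gontscharuk (2009) and Guo (2009), and under block dependence by Guo and Sarkar (2020).

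These papers establish the validity of particular procedures. They leave open how much power a given dependence assumption permits, and how much is lost by weakening it. We answer these questions for large $n$.

Suppose that the effects are spread out, as Tukey expected, with a bounded density $g$. This supposition is used only to measure power; error control is always required for every fixed $\theta$. At a threshold $z\approx\sqrt{2\log n}$, only parameters within about $1/z$ of zero contribute much to the risk of a directional error. A procedure may therefore use a cutoff much larger than $\alpha/n$, provided that it can certify that few parameters lie so close to zero. Stepwise procedures cannot do this (Proposition \ref{prop:mono}). Dependence limits how well any procedure can do it, because dependent noise can conceal parameters that sit at zero. We obtain the following limits.

\begin{enumerate}
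\item \emph{Gaussian dependence} (Theorem \ref{thm:gauss}). If the correlation matrix has largest eigenvalue at most $m=o(n)$, the best cutoff, uniformly over densities with a given bound, has order $\sqrt{\log(n/m)}/n$. The obstruction is a single factor with nonnegative loadings. In particular, under positive dependence without further restriction, no procedure improves on Bonferroni by an unbounded factor at all these densities.

\item \emph{Between-block dependence} (Theorems \ref{thm:B} and \ref{thm:Blow}). With $m$ internally independent subfamilies, $n^c\le m\le n^{1-c}$, the best cutoff is asymptotically $\alpha/N_n(T)$ with $T^2=\log(n/m)$. The effective multiplicity $N_n(T)$ is given in (\ref{eq:N}) and has order $n/T$.

\item \emph{Within-block dependence} (Theorems \ref{thm:W} and \ref{thm:Wlow}). With independent blocks of size at most $m=o(n)$, the best cutoff on independent data is asymptotically $-\log(1-\alpha)/N_n(T)$ with $T^2=\min\{\log n,\,2\log(n/m)\}$. There is a phase transition at $m=\sqrt n$, below which the protection costs nothing to first order.
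\end{enumerate}

In the last two statements, $g$ is continuous at zero and has tails heavier than every normal density. For a normal $g$ the same cutoffs are optimal up to an explicit constant factor. The two impossibility results for blocks apply even to procedures that know $g$ and the blocks, while our procedures use only $m$.

Several ingredients come from earlier work. Spending a small part of $\alpha$ on a confidence bound for a nuisance quantity is the device of Berger and Boos (1994). Band-limited deconvolution was used to estimate null proportions by Jin (2008) and Cai and Jin (2010), and to estimate linear functionals by Butucea and Comte (2009). Stephens (2017), Yu and Hoff (2019) and Ignatiadis and Wager (2022) use the distribution of effects to study false sign rates in empirical Bayes models. The extremal function behind our constants is due to Graham and Vaaler (1981). Hiding a discrete mixing distribution under Gaussian noise is a familiar idea; see Wu and Verd\'u (2010). Efron (2007) and Azriel and Schwartzman (2015) describe how correlation distorts a histogram of normal statistics. What we add are the three constructions that conceal parameters by means of dependence, and the procedures that meet the resulting bounds.

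Section 2 sets up the problem. Sections 3 and 4 treat the two kinds of block dependence, and Section 5 treats Gaussian and positive dependence. All proofs are in the Appendix.

\section{Preliminaries}

\subsection{Notation}

Let $\phi$ be the standard normal density and $\bPhi$ its upper tail, and let $z_a=\bPhi^{-1}(a)$. Fix $\alpha\in(0,1)$ and put $\lambda=-\log(1-\alpha)$. For a finite measure $H$, write $f_H=H*\phi$.

We treat two conventions together, indexed by $s\in\{0,1\}$. When $s=1$, a negative declaration asserts $\theta_i<0$, and the error rate is the mdFWER. When $s=0$, it asserts $\theta_i\le0$, and the error rate is the FWER for the family $\mathcal F_1$ of Guo and Romano (2015). A positive declaration always asserts $\theta_i>0$.

For $0<a<1/2$, the single-step rule $\mathcal S_a$ declares $\theta_i$ positive if $X_i\ge z_a$ and negative if $X_i\le-z_a$. It errs on a coordinate with mean $\theta$ with probability
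\[
\ell_a(\theta)=\bPhi(z_a+|\theta|)+s\,a\,I(\theta=0).
\]
Write $\Lambda_a(H)=\int\ell_a\,dH$. Since $\phi(x+u)\le e^{-zu}\phi(x)$ for $x\ge z\ge0$ and $u\ge0$,
\begin{equation}\label{eq:loss}
\ell_a(\theta)\le a\{e^{-z_a|\theta|}+s\,I(\theta=0)\}.
\end{equation}

\subsection{Formulation}

A procedure is a measurable map from $X$ to sets of declarations, one map for each $n$. It is \emph{valid} under a dependence assumption if its error rate is at most $\alpha$ for every $\theta\in\mathbb R^n$ and every joint distribution with $N(\theta_i,1)$ marginals that satisfies the assumption.

Let $P_G$ denote the model in which the $\theta_i$ are independent draws from $G$ and $X=\theta+Z$, with $Z\sim N(0,I_n)$ independent of $\theta$. A procedure \emph{attains} the cutoff $a_n$ at $G$ if
\begin{equation}\label{eq:attain}
P_G\{\text{it makes every declaration that $\mathcal S_{a_n}$ makes}\}\to1.
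\end{equation}
It attains $a_n$ \emph{uniformly} over a class of distributions if the convergence is uniform over that class. A procedure that attains a cutoff also attains every smaller one. For a procedure that declares the observed signs of the largest $|X_i|$, as stepwise procedures do, (\ref{eq:attain}) says that it makes at least as many declarations as $\mathcal S_{a_n}$, with probability tending to one. Our impossibility results do not assume this form.

\subsection{Assumptions}

The integer $m=m_n$ measures the strength of dependence in each of the following assumptions. The first two are Assumptions A.$3'$ and A.$3''$ of Guo and Romano (2015), with the sizes made explicit.

\medskip
\textbf{A.1} (\emph{Between-block dependence}) The indices can be split into at most $m$ subfamilies, each consisting of mutually independent statistics. Dependence between subfamilies is arbitrary.

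\medskip
\textbf{A.2} (\emph{Within-block dependence}) The indices can be split into mutually independent blocks of size at most $m$. Dependence within a block is arbitrary.

\medskip
\textbf{A.3} (\emph{Gaussian dependence}) $X\sim N(\theta,\Sigma)$, where the correlation matrix $\Sigma$ has largest eigenvalue at most $m$.

\medskip
Each assumption reduces to independence when $m=1$. Assumption A.2 implies A.1: place the $j$th member of each block in the $j$th subfamily. For statements about power at a fixed $G$ we use a further assumption.

\medskip
\textbf{A.4} $G$ has a bounded density $g$ that is continuous and positive at zero.

\medskip
The tails of $g$ enter through
\[
v(G)=\inf\Big\{v>0:\ \inf_\theta g(\theta)e^{v\theta^2/2}>0\Big\},
\]
with $\inf\emptyset=\infty$. Thus $v(G)=0$ for Laplace, logistic and $t$ distributions, and $v(G)=1/\sigma^2$ for $N(0,\sigma^2)$. Our cutoffs are expressed through
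\begin{equation}\label{eq:N}
N_n(T)=\frac{2\pi\,n\,g(0)}{T}\left\{\coth\left(\frac{\pi\sqrt{2\log n}}{T}\right)+s\right\},
\qquad 0<T\le\sqrt{\log n}.
\end{equation}
In this range the hyperbolic cotangent lies between $1$ and $1.0003$.

Call a procedure \emph{monotone} if it loses no declaration when the $|X_i|$ are increased with their signs unchanged. Stepdown and stepup procedures with fixed critical values are monotone. So are the usual adaptive Bonferroni procedures based on two-sided $p$-values, and the directional closed tests with monotone combining functions of Heller and Solari (2024).

\begin{proposition}\label{prop:mono}
Assume A.4. If a monotone procedure is valid under independence and attains $a_n$ at $G$, then $a_n=O(1/n)$.
\end{proposition}

\section{Controlling the mdFWER under between-block dependence}

\subsection{Bounding the effective multiplicity}

Let $F(u)=\{\sin(\pi u)/(\pi u)\}^2$ and, for $y>0$,
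\begin{equation}\label{eq:GV}
M_y(u)=\Big(\frac{\sin\pi u}{\pi}\Big)^2\sum_{k\in\mathbb Z}e^{-y|k|}\left\{\frac1{(u-k)^2}-\frac{y\,\mathrm{sgn}(k)}{u-k}\right\},
\end{equation}
extended by continuity to the integers. Graham and Vaaler (1981) proved that $M_y(u)\ge e^{-y|u|}$ for all real $u$, that $\int M_y=\coth(y/2)$, and that $\int M_y(u)e^{-itu}du=0$ for $|t|\ge2\pi$. See also Carneiro and Vaaler (2010, equations (1.5)--(1.9)). The Fourier transform of $F$ vanishes on the same set, and $F(0)=\int F=1$.

Given a bandwidth $0<T\le\sqrt{\log n}$, define
\begin{equation}\label{eq:p}
h=\frac{2\pi}T,\qquad \bar a=\frac{T^2}{4n},\qquad y=hz_{\bar a},\qquad p(\theta)=M_y(\theta/h)+sF(\theta/h).
\end{equation}
Write $\|p\|=\int p=h\{\coth(y/2)+s\}$. By (\ref{eq:loss}),
\begin{equation}\label{eq:major}
\ell_a(\theta)\le a\,p(\theta)\qquad\text{for all $\theta$ and all $a\le\bar a$}.
\end{equation}
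Hence $\sum_ip(\theta_i)$ can replace $n$ in the Bonferroni inequality.

This sum has an unbiased estimator. Let $q$ be a real, continuous, integrable function whose transform $\hat q(t)=\int q(\theta)e^{-it\theta}d\theta$ vanishes outside $[-T,T]$, and put
\[
\psi_q(x)=\frac1{2\pi}\int_{-T}^T\hat q(t)\,e^{t^2/2+itx}\,dt .
\]
Fourier inversion gives
\begin{equation}\label{eq:psi}
E\psi_q(X_i)=q(\theta_i),\qquad \sup_x|\psi_q(x)|\le\frac T\pi e^{T^2/2}\int|q| .
\end{equation}

\begin{lemma}\label{lem:var}
Under any of A.1, A.2 and A.3, every bounded measurable $\psi$ satisfies
$\Var\{\sum_i\psi(X_i)\}\le mn\sup|\psi|^2$.
\end{lemma}

\subsection{The procedure and its optimality}

For $T>0$ let $T^-=\sqrt{1+T^2}-1$, so that $e^{(T^-)^2/2}=e^{T^2/2}e^{-T^-}$. Put
\[
T_B=\sqrt{\log(n/m)}.
\]
Both of our procedures require $m<n$ and a tuning constant $\delta\in(0,\alpha/2)$. We write $U^+=\max(U,0)$ and read $1/0$ as $\infty$.

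\begin{procedure}\rm\label{proc:B} (Variance-based procedure)
\begin{enumerate}
\item Define $p$ and $\bar a$ by (\ref{eq:p}) with $T=T_B^-$, and let $B=(T/\pi)e^{T^2/2}\|p\|$.
\item Compute $U=\sum_i\psi_p(X_i)+B\sqrt{mn/\delta}$.
\item Apply $\mathcal S_{\hat a}$ with $\hat a=\min\{\bar a,\ (\alpha-\delta)/U^+\}$.
\end{enumerate}
\end{procedure}

\begin{theorem}\label{thm:B}
Procedure \ref{proc:B} has the following properties.
\begin{enumerate}
\item[\rm(i)] For every $n>m$, it is valid under each of A.1, A.2 and A.3.
\item[\rm(ii)] If $m=o(n)$ and A.4 holds, then $\hat a\,N_n(T_B)\to\alpha-\delta$ in $P_G$-probability. The same holds if the noise $Z$, still independent of $\theta$, has any distribution allowed by A.1, A.2 or A.3.
\end{enumerate}
\end{theorem}

Under between-block dependence, neither the bandwidth $T_B$ nor the Bonferroni constant $\alpha$ can be improved for heavy-tailed $G$.

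\begin{theorem}\label{thm:Blow}
Assume A.4 and $v(G)<\infty$, and suppose that $n^{c_0}\le m\le n^{1-c_0}$ for some $c_0>0$. Consider any procedure that is valid under A.1, even if only for one known partition into $m$ subfamilies of size at most $\lceil n/m\rceil$. If it attains $a_n$ at $G$, then
\[
\limsup_{n\to\infty}\ a_nN_n(T_B)\le\alpha\sqrt{1+v(G)} .
\]
\end{theorem}

Since $\delta$ is arbitrary, the best cutoff is asymptotically $\alpha/N_n(T_B)$ when $v(G)=0$.

\begin{example}\rm
Let $G=N(0,\sigma^2)$ and $m=\lfloor n^\beta\rfloor$ with $0<\beta<1$. Up to the choice of $\delta$, the cutoff of Procedure \ref{proc:B} is within a factor $\sqrt{1+\sigma^{-2}}$ of the best possible. The expected number of declarations of $\mathcal S_a$ is $2n\bPhi(z_a/\sqrt{1+\sigma^2})$. Moving from a cutoff of order $1/n$ to one of order $\sqrt{\log n}/n$ multiplies this number by a factor of order $(\log n)^{1/(2+2\sigma^2)}$.
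\end{example}

\section{Controlling the mdFWER under within-block dependence}

Guo and Romano (2015, Remark 6) handle the FWER under within-block dependence by rearranging it as between-block dependence. This reduction loses power. Independent blocks give an anti-concentration inequality that is not available under A.1.

\begin{lemma}\label{lem:anti}
Let $Y$ be a sum of independent random variables, each bounded in absolute value by $b>0$. For $\delta\in(0,1)$ and $C_\delta=1+4\delta^{-3/2}$,
\[
\Pr\{|EY|>C_\delta(|Y|+b)\}\le\delta .
\]
\end{lemma}

The variance of $Y$ does not appear in this bound. If the variance is large, $Y$ is unlikely to fall near zero, whatever its mean. If it is small, $Y$ is close to its mean. In either case, a small observed value is evidence of a small mean. We apply the lemma to a part of the estimator that is close to zero when $g$ is continuous and the data are independent. Put
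\[
T_W=\sqrt{\min\{\log n,\ 2\log(n/m)\}},
\]
and note that $T_W\ge T_B$.

\begin{procedure}\rm\label{proc:W} (Two-band procedure)
\begin{enumerate}
\item Define $p$ and $\bar a$ by (\ref{eq:p}) with $T=T_W^-$. Let $T_0=T_B^-$, $h_0=2\pi/T_0$ and $p_0(\theta)=\|p\|F(\theta/h_0)/h_0$. Put
\[
B_0=(T_0/\pi)e^{T_0^2/2}\|p\|,\qquad B_1=(2T/\pi)e^{T^2/2}\|p\| .
\]
\item Compute $Y_0=\sum_i\psi_{p_0}(X_i)$, $Y_1=\sum_i\psi_{p-p_0}(X_i)$ and
\[
U=Y_0+B_0\sqrt{mn/\delta}+C_\delta(|Y_1|+mB_1).
\]
\item With $\lambda_\delta=-\log(1-\alpha+2\delta)$, apply $\mathcal S_{\hat a}$ with
\[
\hat a=\min\{\bar a,\ (1-2m\bar a)\lambda_\delta/U^+\}.
\]
\end{enumerate}
\end{procedure}

\begin{theorem}\label{thm:W}
Procedure \ref{proc:W} has the following properties.
\begin{enumerate}
\item[\rm(i)] For every $n>m$, it is valid under A.2.
\item[\rm(ii)] If $m=o(n)$ and A.4 holds, then $\hat a\,N_n(T_W)\to\lambda_\delta$ in $P_G$-probability.
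\end{enumerate}
\end{theorem}

\begin{theorem}\label{thm:Wlow}
Assume A.4 and $v(G)<\infty$. Consider any procedure that is valid under A.2, even if only for one known partition into $\lceil n/m\rceil$ blocks of size at most $m$. Suppose that it attains $a_n$ at $G$.
\begin{enumerate}
\item[\rm(i)] If $m=o(n)$, then $\limsup_n a_nN_n(T_W)\le\lambda\sqrt{1+v(G)}$.
\item[\rm(ii)] If $\liminf_n m/n>0$, then $a_n=O(1/n)$.
\end{enumerate}
\end{theorem}

\begin{remark}\rm
Let $v(G)=0$. Since $\lambda_\delta\to\lambda$ as $\delta\to0$, the best cutoff under A.2 with $m=o(n)$ is asymptotically $\lambda/N_n(T_W)$. For every $m\le\sqrt n$ this equals the best cutoff under independence. For $m=\lfloor n^\beta\rfloor$ with $0<\beta<1$, the fraction of the independence cutoff that remains available is
\[
\sqrt{\min\{1,\,2(1-\beta)\}}\quad\text{under A.2},\qquad\qquad
(\alpha/\lambda)\sqrt{1-\beta}\quad\text{under A.1},
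\]
apart from a factor within $0.03\%$ of one that comes from the hyperbolic cotangent.
\end{remark}

\begin{remark}\rm
Theorem \ref{thm:W}(ii) concerns data that are in fact independent, so it measures the price of protection. When the blocks really are strongly dependent, $|Y_1|$ may be large and Procedure \ref{proc:W} conservative. Procedure \ref{proc:B} then still reaches the order $\sqrt{\log(n/m)}/n$.
\end{remark}

\section{Controlling the mdFWER under Gaussian and positive dependence}

The distributions used to prove Theorems \ref{thm:Blow} and \ref{thm:Wlow} have normal marginals but need not be jointly normal. One might hope that joint normality, especially with nonnegative correlations, would allow a cutoff of larger order. The next theorem shows that it does not. Fix $g_*>0$, and let $\mathcal G$ be the class of distributions with a density bounded by $g_*$.

\begin{theorem}\label{thm:gauss}
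The following statements hold under Gaussian dependence.
\begin{enumerate}
\item[\rm(i)] Let $m=o(n)$. Procedure \ref{proc:B}, which is valid under A.3, satisfies
\[
\hat a\ge\frac{\alpha}{26\,g_*}\,\frac{\sqrt{\log(n/m)}}{n}
\]
with probability tending to one, uniformly over $G\in\mathcal G$ and over noise distributions allowed by A.3.
\item[\rm(ii)] There is a constant $C$, depending only on $\alpha$ and $g_*$, with the following property. Let $1\le m\le n$. Consider any procedure that is valid under A.3, even if only for the one-factor matrices $\Sigma_{ij}=u_iu_j$ $(i\ne j)$ with $0\le u_i\le1/2$. If it attains $a_n$ uniformly over $\mathcal G$, then for all large $n$,
\[
a_n\le C\,\frac{\sqrt{1+\log(n/m)}}{n}.
\]
\item[\rm(iii)] When $m=n$, the conclusion of {\rm(ii)} holds if the procedure attains $a_n$ at each $G\in\mathcal G$, without uniformity.
\end{enumerate}
\end{theorem}

The proof of (ii) conceals a proportion of exact zeros of order $\{1+\log(n/m)\}^{-1/2}$. Given the common factor, a statistic with loading $u$ has residual variance $1-u^2<1$. A small group of such statistics can therefore cancel the fine detail that reveals the zeros. The difficulty is that the cancellation must work for most values of the factor at once. We arrange this by polynomial extrapolation in $u$. Given the factor, the data then have \emph{exactly} the distribution of independent statistics whose means are drawn from a bounded density.

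\begin{remark}\rm
Normal vectors with nonnegative correlations satisfy the positive dependence condition used by Guo and Romano (2015); see Benjamini and Yekutieli (2001). By (iii), a procedure that is valid under that condition cannot attain a cutoff of larger order than $1/n$ at every $G\in\mathcal G$. Their Hochberg-type procedure therefore has the right order. Positive dependence is often treated as nearly equivalent to independence in multiple testing, but here the two differ by a factor of order $\sqrt{\log n}$.
\end{remark}

\section{Concluding remarks}

Under all three dependence assumptions, the possible improvement over stepwise methods has order $\sqrt{\log(n/m)}$, in the senses made precise above. The constants distinguish the two kinds of block dependence.

The results have limitations. Error control holds in finite samples, but optimality is asymptotic and the improvement grows slowly. For moderate $n$ our procedures can be less powerful than a stepdown procedure. A larger cutoff multiplies the number of declarations by an unbounded factor for normal effects, but need not do so for heavy-tailed effects. The marginal distributions must be normal with known variances. We have not determined the best constant under A.3, or under block dependence when $v(G)>0$.

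\section*{Appendix: Proofs}

\subsection*{A.1. Proof of Proposition \ref{prop:mono}}

Since $f_G(x)/\phi(x)=\int e^{x\theta-\theta^2/2}dG(\theta)$ and $G$ gives mass to both half-lines, $\pi_0=\inf f_G/\phi$ is positive. Draw the $X_i$ independently from $f_G$, and mark each index independently with probability $\pi_0\phi(X_i)/f_G(X_i)$. For a marked index put $\theta_i=0$ and $X_i'=X_i$. For any other index put $\theta_i=L\,\mathrm{sgn}(X_i)$ and $X_i'=\theta_i+Z_i'$, with new independent standard normal variables $Z_i'$.

Given $\theta$, we have $X'\sim N(\theta,I_n)$. As $L\to\infty$ with $n$ fixed, the probability that $X'$ has the same signs as $X$ and at least as large absolute values tends to one. By monotonicity and validity, the procedure applied to $X$ declares some marked index positive with probability at most $\alpha$. The rule $\mathcal S_{a_n}$ does so with probability $1-(1-\pi_0a_n)^n$. Hence (\ref{eq:attain}) gives $\limsup n\pi_0a_n\le\lambda$. \qed

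\subsection*{A.2. Proofs of Lemma \ref{lem:var} and Theorem \ref{thm:B}}

\emph{Lemma \ref{lem:var}.} Under A.1, with subfamily sizes $n_j$, the standard deviation of the sum is at most $\sum_j\sqrt{n_j}\sup|\psi|\le\sqrt{mn}\sup|\psi|$. This also covers A.2.

Under A.3, expand $\psi(\theta_i+Z_i)$ in the orthonormal Hermite polynomials of $Z_i$, with coefficients $c_{ik}$. The variance of the sum is $\sum_{k\ge1}\sum_{i,j}c_{ik}c_{jk}\Sigma_{ij}^k$. The matrix $(mI(i=j)-\Sigma_{ij}^k)$ is the entrywise product of $mI_n-\Sigma$ and $k-1$ copies of $\Sigma$. It is therefore positive semidefinite by Schur's theorem. So the variance is at most $m\sum_i\sum_{k\ge1}c_{ik}^2\le mn\sup|\psi|^2$. \qed

\medskip
\emph{Theorem \ref{thm:B}(i).} Fix $\theta$. Let $N=\sum_ip(\theta_i)>0$ and $a=\min\{\bar a,(\alpha-\delta)/N\}$. By (\ref{eq:psi}), Lemma \ref{lem:var} and Chebyshev's inequality, $\Pr(U<N)\le\delta$. When $U\ge N$ we have $\hat a\le a$, so every error of the procedure is an error of the fixed rule $\mathcal S_a$. By (\ref{eq:major}), that rule errs with probability at most $aN\le\alpha-\delta$.

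\medskip
\emph{Theorem \ref{thm:B}(ii).} We first record some facts about (\ref{eq:p}) that hold whenever $T\to\infty$ and $T^2\le\log n$. In that case $z_{\bar a}\sim\sqrt{2\log n}$, so $\liminf y\ge2\pi\sqrt2$. Moreover, under A.4,
\begin{equation}\label{eq:approx}
ng(0)\|p\|\sim N_n(T),\qquad \int p\,dG\sim g(0)\|p\|,\qquad n\bar a\|p\|\to\infty .
\end{equation}
The first and third relations follow from the definitions. For the second, put $M_\infty=F$. By (\ref{eq:GV}), $M_y(u)$ is continuous in $y\in[1,\infty]$ for every noninteger $u$, and so is $\int M_y$. Scheff\'e's lemma shows that $y\mapsto M_y$ is continuous into $L^1$, so its range is compact. Hence $\int_{|u|>k}M_y\to0$ as $k\to\infty$, uniformly in $y\ge1$. The second relation now follows from
\[
\int p\,dG=h\int(M_y+sF)(u)\,g(hu)\,du,
\]
because $h\to0$ and $g$ is bounded and continuous at zero. Note also that $N_n(T^-)\sim N_n(T)$.

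Now take $T=T_B^-$. With random $\theta$, the sum $\sum_i\psi_p(X_i)$ has mean $n\int p\,dG$. Conditioning on $\theta$ and using $|p|\le B$ shows that its variance is at most $(m+1)nB^2$. Since $B\sqrt{mn}=n\|p\|(T/\pi)e^{-T}$,
\begin{equation}\label{eq:U}
U=n\int p\,dG+o_P(n\|p\|),
\end{equation}
uniformly over all $G$ and all the permitted noise distributions. Combining (\ref{eq:approx}) and (\ref{eq:U}) proves (ii); the third relation in (\ref{eq:approx}) shows that the cap $\bar a$ is inactive with probability tending to one. \qed

\subsection*{A.3. Proofs of Lemma \ref{lem:anti} and Theorem \ref{thm:W}}

\emph{Lemma \ref{lem:anti}.} The event in question is $\{|Y|<t\}$, where $t=|EY|/C_\delta-b$. We may assume $t>0$. Let $\sigma^2=\Var(Y)$.

Suppose that $\sigma\ge4(t+b)/\delta$. The third absolute central moments of the summands add up to at most $2b\sigma^2$. The Berry--Esseen inequality for independent summands holds with constant one (van Beek, 1972), so
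\[
\Pr(|Y|<t)\le\frac{2t}{\sigma\sqrt{2\pi}}+\frac{4b}\sigma\le\delta .
\]
Suppose instead that $\sigma<4(t+b)/\delta$. Since $|EY|-t\ge(C_\delta-1)(t+b)$, Chebyshev's inequality gives $\Pr(|Y|<t)\le16/\{\delta^2(C_\delta-1)^2\}=\delta$. \qed

\medskip
\emph{Theorem \ref{thm:W}(i).} Fix $\theta$ and let $N=\sum_ip(\theta_i)=EY_0+EY_1$. By (\ref{eq:psi}), $|\psi_{p_0}|\le B_0$ and $|\psi_{p-p_0}|\le B_1$. Thus $Y_1$ is a sum of independent block totals, each bounded by $mB_1$. Applying Lemma \ref{lem:var} and Chebyshev's inequality to $Y_0$, and Lemma \ref{lem:anti} to $Y_1$, gives $\Pr(U<N)\le2\delta$.

Put $\zeta=2m\bar a$, and note that $\zeta\le(m/n)\log(n/m)\le1/e$. When $U\ge N$, we have $\hat a\le a=\min\{\bar a,(1-\zeta)\lambda_\delta/N\}$. Let $e_j$ be the probability that $\mathcal S_a$ errs in block $j$. Then $e_j\le2ma\le\zeta$, and $\sum_je_j\le aN$ by (\ref{eq:major}). So $\mathcal S_a$ makes no error with probability
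\[
\prod_j(1-e_j)\ge\exp\Big\{-\frac{\sum_je_j}{1-\zeta}\Big\}\ge e^{-\lambda_\delta}=1-\alpha+2\delta .
\]
The error rate of the procedure is therefore at most $\alpha$.

\medskip
\emph{Theorem \ref{thm:W}(ii).} Both $T_0$ and $T$ tend to infinity, and $\zeta\to0$. By the definitions of $T_B$ and $T_W$,
\[
B_0\sqrt{mn}=n\|p\|\frac{T_0}\pi e^{-T_0},\qquad
\max(m,\sqrt n)\,B_1=n\|p\|\frac{2T}\pi e^{-T}.
\]
Both are $o(n\|p\|)$. Under $P_G$, the standard deviations of $Y_0$ and $Y_1$ are at most $\sqrt nB_0$ and $\sqrt nB_1$. Since $F(\cdot/h_0)/h_0$ is an approximate identity, $EY_0\sim ng(0)\|p\|$. Together with (\ref{eq:approx}), this gives $EY_1=o(n\|p\|)$. Hence $U=n\|p\|\{g(0)+o_P(1)\}$, and (\ref{eq:approx}) completes the proof. \qed

\subsection*{A.4. Constructions for the block lower bounds}

We first move the mass of $G$ near zero onto a lattice.

\begin{lemma}\label{lem:lattice}
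Assume A.4, and let $\kappa>\sqrt{1+v(G)}$. Suppose that $T=T_n\to\infty$, $T^2\le\log n$ and $\log(1/a_n)\sim\log n$. Then there are $c>0$ and distributions $H=H_n$ such that, for large $n$,
\[
\eta:=\sup_x\Big|\frac{f_H(x)}{f_G(x)}-1\Big|\le e^{-(1+c)T^2/2},
\qquad n\Lambda_{a_n}(H)\ge\frac{a_nN_n(T)}{\kappa}.
\]
\end{lemma}

\noindent\emph{Proof.} Choose $v>v(G)$, $\kappa_1$ and $\vartheta$ with $\sqrt{1+v}<\kappa_1<\kappa$ and $\kappa_1/\kappa<\vartheta<1$. Then $g(\theta)\ge be^{-v\theta^2/2}$ for some $b>0$. Let
\[
u(\theta)=\vartheta g(0)F(A\theta)e^{-v\theta^2/2}.
\]
In a neighborhood of zero, $u\le g$ by continuity. Outside that neighborhood, $u\le g$ if $A$ is a large enough constant, because $F(A\theta)\le(\pi A\theta)^{-2}$. With $d=2\pi/(\kappa_1T)$, define the nonnegative measure
\[
\widetilde H=(g-u)(\theta)\,d\theta+d\sum_{k\in\mathbb Z}u(kd)\,\delta_{kd},
\]
where $\delta_x$ is the unit mass at $x$. Poisson summation gives
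\[
f_{\widetilde H}(x)-f_G(x)=\sum_{j\ne0}\int u(\theta)\phi(x-\theta)e^{ij\kappa_1T\theta}\,d\theta .
\]
The function $F(A\theta)$ is an average of exponentials $e^{i\omega\theta}$ with $|\omega|\le2\pi A$. Also,
\begin{align*}
\Big|\int e^{-v\theta^2/2}\phi(x-\theta)e^{it\theta}d\theta\Big|
&=e^{-t^2/(2+2v)}\int e^{-v\theta^2/2}\phi(x-\theta)\,d\theta\\
&\le e^{-t^2/(2+2v)}f_G(x)/b .
\end{align*}
Consequently, for large $T$ and any $c>0$ with $1+c<\kappa_1^2/(1+v)$,
\[
\sup_x\Big|\frac{f_{\widetilde H}(x)}{f_G(x)}-1\Big|
\le\frac{2g(0)}b\sum_{j\ge1}\exp\Big\{-\frac{(j\kappa_1T-2\pi A)^2}{2+2v}\Big\}
=o\big(e^{-(1+c)T^2/2}\big).
\]
The total mass of $\widetilde H$ differs from one by at most the same amount. Normalizing $\widetilde H$ gives a distribution $H$ with the first property.

Write $z=z_{a_n}\sim\sqrt{2\log n}$. The normal hazard rate at $x\ge0$ is at most $x+1$, and $d\to0$. So, for each fixed $k$,
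\[
\bPhi(z+|k|d)\ge\{1-o(1)\}\,a_ne^{-|k|dz},\qquad u(kd)\to\vartheta g(0).
\]
Since $dz$ is bounded away from zero, the series $\sum_ke^{-|k|dz}=\coth(dz/2)$ has uniformly small tails. Therefore
\[
\Lambda_{a_n}(H)\ge\{1-o(1)\}\,a_n\vartheta g(0)\,d\,\{\coth(dz/2)+s\}.
\]
For large $n$ we have $dz/2\le\pi\sqrt{2\log n}/T$. The second property follows because $\coth$ is decreasing and $\vartheta/\kappa_1>1/\kappa$. \qed

\medskip
\emph{A reweighted model.} For this $H$, define a distribution of one pair $(\theta_i,X_i)$ by
\[
R(d\theta,dx)=H(d\theta)\,\phi(x-\theta)\,\frac{f_G(x)}{f_H(x)}\,dx .
\]
We also write $R$ for the distribution of $n$ independent pairs, and $R_\theta$ for the conditional distribution of $X$ given $\theta$. The following properties are immediate.
\begin{enumerate}
\item[(R1)] $X$ has the same distribution under $R$ as under $P_G$.
\item[(R2)] Under $R_\theta$ the $X_i$ are independent, with densities $\phi(x-\theta_i)\rho(\theta_i,x)$, where $(1-\eta)/(1+\eta)\le\rho\le(1+\eta)/(1-\eta)$.
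\item[(R3)] Under $R$, the rule $\mathcal S_a$ errs on each coordinate with probability at least $\Lambda_a(H)/(1+\eta)$.
\end{enumerate}
Let $A_n$ be the event that the procedure under study omits some declaration of $\mathcal S_{a_n}$. If the procedure attains $a_n$ at $G$, then $R(A_n)\to0$ by (R1).

\medskip
\emph{Completing a measure.} Let $P_1,\dots,P_k$ be probability measures. Let $\Pi$ be a measure of total mass $\sigma<1$ on the product space, with marginals $\Pi_j\le P_j$. Then
\begin{equation}\label{eq:complete}
\Pi+(1-\sigma)^{1-k}\bigotimes_{j=1}^k(P_j-\Pi_j)
\end{equation}
is a probability measure that dominates $\Pi$ and has marginals $P_1,\dots,P_k$.

\subsection*{A.5. Proof of Theorem \ref{thm:Blow}}

Suppose that the conclusion fails. Then there are $\kappa'>\kappa>\sqrt{1+v(G)}$ such that, along a subsequence, the procedure attains $a_n=\kappa'\alpha/N_n(T_B)$. Apply Lemma \ref{lem:lattice} with $T=T_B$, and fix $\mu$ with $\alpha<\mu<\min(1,\kappa'\alpha/\kappa)$. By (R3) and continuity, we can lower $a_n$ so that the expected number of errors of $\mathcal S_{a_n}$ under $R$ is exactly $\mu$.

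Let $k=\lceil n/m\rceil$. The assumptions on $m$ imply
\begin{equation}\label{eq:small}
ka_n\to0,\qquad k\eta^2\le2(m/n)^c\le2n^{-cc_0}.
\end{equation}

\emph{Step 1: making the errors disjoint.} Let $E_j$ be the event that $\mathcal S_{a_n}$ errs in subfamily $j$. Put $p_j=R_\theta(E_j)$ and $p_+=\sum_jp_j$. Under $R$, the conditional error probabilities of the $n$ coordinates given $\theta$ are independent, lie in $[0,3a_n]$, and have a sum with mean $\mu$. That sum tends to $\mu$ in probability, and $p_+$ differs from it by a factor $1+O(ka_n)$. Hence $p_+\to\mu$ in probability.

For $\theta$ with $p_+<1$, define a probability measure
\[
R'_\theta=\sum_jp_j\,R_\theta(\,\cdot\mid\text{only $E_j$ occurs})+(1-p_+)\,R_\theta(\,\cdot\mid\text{no $E_j$ occurs}).
\]
The subfamilies are independent under $R_\theta$. It follows that each subfamily has the same distribution under $R'_\theta$ as under $R_\theta$, and that
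\[
\frac{dR'_\theta}{dR_\theta}\le\frac1{\prod_j(1-p_j)}\le\frac1{1-p_+}.
\]
Therefore
\begin{equation}\label{eq:Blower}
R'_\theta(\text{the procedure errs})\ge p_+-\frac{R_\theta(A_n)}{1-p_+},
\end{equation}
and the right side tends to $\mu$ in probability.

\emph{Step 2: restoring the distributions of the subfamilies.} Fix $\xi>0$ with $e^\xi\alpha<\mu$. Let $P_j$ be the distribution of subfamily $j$ when $X\sim N(\theta,I_n)$. Its distribution under $R_\theta$ has density $L_j=\prod_i\rho(\theta_i,X_i)$ with respect to $P_j$, the product being over that subfamily.

For large $n$, (R2) gives $|\log\rho|\le3\eta$ and $|\rho-1|\le3\eta$. Under $R_\theta$, the mean of $\log\rho(\theta_i,X_i)$ is at most
\[
\int(\rho-1)\rho\,\phi(x-\theta_i)\,dx=\int(\rho-1)^2\phi(x-\theta_i)\,dx\le9\eta^2 .
\]
Hoeffding's inequality and (\ref{eq:small}) give, uniformly in $\theta$ and $j$,
\[
R_\theta(L_j>e^\xi)\le\exp\Big\{-\frac{(\xi-9k\eta^2)^2}{18k\eta^2}\Big\}=o(1/n).
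\]
So the event $\mathcal E=\{L_j\le e^\xi\text{ for all }j\}$ has $R'_\theta$-probability $1-o(1)$.

The measure $\Pi=e^{-\xi}R'_\theta(\,\cdot\cap\mathcal E)$ has subfamily marginals at most $P_j$. Its completion (\ref{eq:complete}) satisfies A.1 for the given partition and has $N(\theta_i,1)$ marginals. Validity gives $\Pi(\text{the procedure errs})\le\alpha$, and hence
\[
R'_\theta(\text{the procedure errs})\le e^\xi\alpha+o(1)
\]
uniformly in $\theta$. This contradicts (\ref{eq:Blower}). \qed

\subsection*{A.6. Proof of Theorem \ref{thm:Wlow}}

Suppose that the procedure attains $a_n$, and let $H$ and $\eta$ be as in Lemma \ref{lem:lattice}. We claim that
\begin{equation}\label{eq:Wkey}
\limsup n\Lambda_{a_n}(H)\le\lambda\qquad\text{if}\quad n\eta^2\to0\quad\text{or}\quad\eta\lceil n/m\rceil\to0 .
\end{equation}

If $n\eta^2\to0$, the $\chi^2$ divergence between the distributions of $X$ under $P_H$ and $P_G$ is at most $(1+\eta^2)^n-1$, which tends to zero. Thus $P_H(A_n)\to0$. Independence satisfies A.2, so averaging the validity requirement over $\theta$ gives
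\[
1-\{1-\Lambda_{a_n}(H)\}^n\le\alpha+o(1),
\]
which implies the claim.

Suppose next that $\eta\lceil n/m\rceil\to0$. Fix $\theta$ and a block, and let $\Pi$ be $(1-\eta)/(1+\eta)$ times the distribution of that block under $R_\theta$. By (R2), the one-dimensional marginals of $\Pi$ are dominated by the distributions $N(\theta_i,1)$. Complete $\Pi$ by (\ref{eq:complete}), do the same in every block, and take the blocks to be independent. The resulting distribution satisfies A.2, has the required marginals, and dominates
\[
\Big(\frac{1-\eta}{1+\eta}\Big)^{\lceil n/m\rceil}R_\theta=\{1-o(1)\}R_\theta .
\]
By validity, the procedure errs with $R_\theta$-probability at most $\alpha+o(1)$, uniformly in $\theta$. Averaging over $\theta$, and using (R3) and $R(A_n)\to0$, gives
\[
1-\exp\{-n\Lambda_{a_n}(H)/(1+\eta)\}\le\alpha+o(1).
\]
This proves (\ref{eq:Wkey}), which also holds along subsequences.

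If (i) fails, the procedure attains $a_n=\kappa'\lambda/N_n(T_W)$ along a subsequence, for some $\kappa'>\kappa>\sqrt{1+v(G)}$. Lemma \ref{lem:lattice} with $T=T_W$ gives
\[
n\Lambda_{a_n}(H)\ge\kappa'\lambda/\kappa>\lambda,\qquad
\eta=o(e^{-T_W^2/2})=o\big(\max\{n^{-1/2},m/n\}\big).
\]
One of the two conditions in (\ref{eq:Wkey}) holds along a further subsequence, a contradiction.

If (ii) fails, pass to a subsequence on which $na_n\to\infty$, and lower $a_n$ so that $na_n\le\log n$. Apply Lemma \ref{lem:lattice} with $T=\sqrt{na_n}$. Then $\eta\lceil n/m\rceil\to0$, while $n\Lambda_{a_n}(H)\ge2\pi g(0)T/\kappa\to\infty$. This again contradicts (\ref{eq:Wkey}). \qed

\subsection*{A.7. Proof of Theorem \ref{thm:gauss}}

For (i), use (\ref{eq:U}) and the bound $\int p\,dG\le g_*\|p\|$. For large $n$, $\|p\|\le2.001\cdot2\pi/T$. Hence $U\le12.6\,g_*n/T$ with probability tending to one, uniformly. The claim follows because $\alpha-\delta>\alpha/2$, $T\sim T_B$ and $n\bar a/T\to\infty$.

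We turn to (ii). Put $\epsilon=(1-\alpha)/4$ and $\gamma=\epsilon m/n$. Choose $L\ge1$ with $\Pr(|W|\le L)\ge1-\epsilon$ for a standard normal $W$. Let $I=[1/4,1/2]$, and let $\phi_u$ be the $N(0,u^2)$ density. Below, $C$ denotes constants that depend only on $\alpha$ and $g_*$.

\medskip
\emph{Step 1: extrapolation kernels.} There is an absolute constant $A$ such that, for every integer $D\ge1$, some polynomial $k_D$ satisfies
\begin{equation}\label{eq:k}
\int_Ik_D(u)r(u)\,du=r(0)\ \text{ for all polynomials $r$ of degree less than $D$},
\end{equation}
and $\sup_I|k_D|\le A^D$. Indeed, take
\[
k_D(u)=4\sum_{l<D}(2l+1)\mathrm P_l(8u-3)\mathrm P_l(-3).
\]
Here the $\mathrm P_l$ are the Legendre polynomials, which satisfy $|\mathrm P_l|\le1$ on $[-1,1]$ and $|\mathrm P_l(-3)|\le6^l$.

\medskip
\emph{Step 2: decomposing a point mass.} Fix a smooth even function $\chi$ that equals one on $[-1,1]$ and vanishes outside $[-2,2]$. For $j\ge0$, let $K_j$ have Fourier transform $\chi(2^{-j}t)$, and put $\Delta_j=K_{j+1}-K_j$. Then $\int K_j=1$, $\int\Delta_j=0$, and $\hat\Delta_j$ is supported on $2^j\le|t|\le2^{j+2}$. For every $J\ge0$,
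\begin{equation}\label{eq:LP}
\phi=K_J*\phi+\sum_{j\ge J}\Delta_j*\phi .
\end{equation}
We use the inequality $(1+x^2)|f(x)|\le(2\pi)^{-1}\int(|\hat f|+|\hat f''|)$. For $u\in I$ and $D\ge1$, it gives
\begin{align}
(1+x^2)\,|K_j(x)|&\le C\,2^j,\label{eq:b1}\\
(1+x^2)\,|\Delta_j*\phi_u(x)|&\le C\,8^je^{-4^j/32},\label{eq:b2}\\
(1+x^2)\,|\Delta_j^{(D)}(x)|&\le C\,D^22^j\,(2^{j+2})^D.\label{eq:b3}
\end{align}

Fix an integer $\nu\ge8eAL$ and put $D_j=\nu2^j$. For $J\ge0$, $u\in I$ and $|w|\le L$, define
\[
q(\theta,u)=\sum_{j\ge J}k_{D_j}(u)\,(\Delta_j*\phi_u)(\theta),
\]
\[
r_w(x)=\sum_{j\ge J}\Big\{\int_Ik_{D_j}(u)\,\Delta_j(x-uw)\,du-\Delta_j(x)\Big\}.
\]
Since $\sum_jA^{\nu2^j}8^je^{-4^j/64}<\infty$, the bound (\ref{eq:b2}) yields
\begin{equation}\label{eq:q}
|q(\theta,u)|\le\frac{Ce^{-4^J/64}}{1+\theta^2}.
\end{equation}
The series converges absolutely in $L^1$, so $\int q(\theta,u)\,d\theta=0$.

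To bound $r_w$, expand $u\mapsto\Delta_j(x-uw)$ about $u=0$ to degree $D_j-1$. By (\ref{eq:k}), the Taylor polynomial integrates to $\Delta_j(x)$. By (\ref{eq:b3}) and $D!\ge(D/e)^D$, the $j$th term of $r_w(x)$ is therefore bounded in absolute value by
\[
\frac{CD_j^22^j}{1+x^2}\Big(\frac{4eAL2^j}{D_j}\Big)^{D_j}\le\frac{CD_j^22^j\,2^{-D_j}}{1+x^2}.
\]
Summing over $j$ gives, uniformly in $J$ and $|w|\le L$,
\begin{equation}\label{eq:r}
|r_w(x)|\le\frac C{1+x^2}.
\end{equation}

\emph{Step 3: the distribution of means and loadings.} Let $b$ be a centered Cauchy density with $\sup b=g_*/2$. Both $b(\theta)$ and $b*\phi_u(\theta)$, for $u\in I$, are at least a positive constant times $1/(1+\theta^2)$. By (\ref{eq:q}), we can choose $J$ such that
\begin{equation}\label{eq:J}
|q(\theta,u)|\le\gamma\,(b*\phi_u)(\theta)\qquad\text{and}\qquad2^J\le C\sqrt{1+\log(n/m)} .
\end{equation}
By (\ref{eq:b1}) and (\ref{eq:r}), there is $c_1\in(0,1]$, depending only on $\alpha$ and $g_*$, such that $\varpi=c_12^{-J}$ satisfies $\varpi|K_J|\le b/4$ and $\varpi|r_w|\le b/4$.

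Define a measure $Q$ for the pair $(\theta,u)$ as the sum of three parts:
\begin{enumerate}
\item[(a)] an atom of mass $\varpi$ at $\theta=0$, $u=0$;
\item[(b)] the density $(1-\gamma)b(\theta)-\varpi K_J(\theta)$ on the line $u=0$;
\item[(c)] the density $4\gamma\,(b*\phi_u)(\theta)-\varpi q(\theta,u)$ on $\mathbb R\times I$.
\end{enumerate}
The parts are nonnegative and have masses $\varpi$, $1-\gamma-\varpi$ and $\gamma$. So $Q$ is a probability measure, and $Q(u\ne0)=\gamma$.

Draw the pairs $(\theta_i,u_i)$ independently from $Q$. Let $W,Z_1,\dots,Z_n$ be standard normal, independent of each other and of these pairs, and set
\[
X_i=\theta_i+u_iW+\sqrt{1-u_i^2}\,Z_i .
\]
Given $W=w$ with $|w|\le L$, the $X_i$ are independent and identically distributed. Put $b_w(x)=4\int_Ib(x-uw)\,du$. Because $\phi_u*\phi_{\sqrt{1-u^2}}=\phi$, part (c) contributes
\[
\gamma\,b_w*\phi-\varpi\sum_{j\ge J}\Delta_j*\phi-\varpi\,r_w*\phi
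\]
to their density. Parts (a) and (b) contribute $\varpi\phi+(1-\gamma)b*\phi-\varpi K_J*\phi$. By (\ref{eq:LP}), the total is $g_w*\phi$, where
\[
g_w=(1-\gamma)b+\gamma b_w-\varpi r_w .
\]
We have $0<g_w\le g_*$. Also $\int g_w=1$, because $g_w*\phi$ is a probability density. Thus, given $W=w$, the vector $X$ has exactly its distribution under $P_{G_w}$, where $G_w\in\mathcal G$ has density $g_w$.

\medskip
\emph{Step 4: the error probability.} Given the pairs $(\theta_i,u_i)$, the vector $X$ is normal with mean $\theta$ and a one-factor correlation matrix with loadings in $[0,1/2]$. The largest eigenvalue of this matrix is at most $1+\sum_iu_i^2$. It can exceed $m$ only if at least $m$ loadings are nonzero. By Markov's inequality, this has probability at most $n\gamma/m=\epsilon$. Hence the procedure errs with overall probability at most $\alpha+\epsilon$.

On the other hand, the events $\{\theta_i=u_i=0,\ X_i\ge z_{a_n}\}$ are independent, and each has probability $\varpi a_n$. If one of them occurs and the procedure makes every declaration of $\mathcal S_{a_n}$, then the procedure errs, for either value of $s$. With $A_n$ as in Section A.4 of this Appendix, Step 3 and uniform attainment give
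\begin{equation}\label{eq:last}
\Pr(A_n)\le\epsilon+\int_{-L}^LP_{G_w}(A_n)\,\phi(w)\,dw=\epsilon+o(1).
\end{equation}
Therefore $1-e^{-n\varpi a_n}\le\alpha+2\epsilon+o(1)$, that is, $e^{-n\varpi a_n}\ge2\epsilon-o(1)$. For large $n$ this gives
\[
na_n\le\frac{2^J\log(1/\epsilon)}{c_1},
\]
and (\ref{eq:J}) proves (ii).

When $m=n$, the construction does not depend on $n$. Then (\ref{eq:last}) follows by dominated convergence from attainment at each $G_w$, which proves (iii). \qed

\section*{References}
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=1pt}\small
\item Azriel, D. and Schwartzman, A. (2015). The empirical distribution of a large number of correlated normal variables. \emph{J. Amer. Statist. Assoc.} 110.
\item Bauer, P., Hackl, P., Hommel, G. and Sonnemann, E. (1986). Multiple testing of pairs of one-sided hypotheses. \emph{Metrika} 33.
\item Benjamini, Y. and Yekutieli, D. (2001). The control of the false discovery rate in multiple testing under dependency. \emph{Ann. Statist.} 29.
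\item Berger, R. L. and Boos, D. D. (1994). P values maximized over a confidence set for the nuisance parameter. \emph{J. Amer. Statist. Assoc.} 89.
\item Butucea, C. and Comte, F. (2009). Adaptive estimation of linear functionals in the convolution model and applications. \emph{Bernoulli} 15.
\item Cai, T. T. and Jin, J. (2010). Optimal rates of convergence for estimating the null density and proportion of nonnull effects in large-scale multiple testing. \emph{Ann. Statist.} 38.
\item Carneiro, E. and Vaaler, J. D. (2010). Some extremal functions in Fourier analysis, II. \emph{Trans. Amer. Math. Soc.} 362. arXiv:0809.4050.
\item Efron, B. (2007). Correlation and large-scale simultaneous significance testing. \emph{J. Amer. Statist. Assoc.} 102.
\item Finner, H. (1999). Stepwise multiple test procedures and control of directional errors. \emph{Ann. Statist.} 27.
\item Finner, H. and Gontscharuk, V. (2009). Controlling the familywise error rate with plug-in estimator for the proportion of true null hypotheses. \emph{J. Roy. Statist. Soc. B} 71.
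\item Graham, S. W. and Vaaler, J. D. (1981). A class of extremal functions for the Fourier transform. \emph{Trans. Amer. Math. Soc.} 265.
\item Guo, W. (2009). A note on adaptive Bonferroni and Holm procedures under dependence. \emph{Biometrika} 96.
\item Guo, W. and Romano, J. P. (2015). On stepwise control of directional errors under independence and some dependence. \emph{J. Statist. Plann. Inference} 163. arXiv:1602.02854.
\item Guo, W. and Sarkar, S. K. (2020). Adaptive controls of FWER and FDR under block dependence. \emph{J. Statist. Plann. Inference} 208.
\item Heller, R. and Solari, A. (2024). Simultaneous directional inference. \emph{J. Roy. Statist. Soc. B} 86. arXiv:2301.01653.
\item Ignatiadis, N. and Wager, S. (2022). Confidence intervals for nonparametric empirical Bayes analysis. \emph{J. Amer. Statist. Assoc.} 117. arXiv:1902.02774.
\item Jin, J. (2008). Proportion of non-zero normal means: universal oracle equivalences and uniformly consistent estimators. \emph{J. Roy. Statist. Soc. B} 70.
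\item Shaffer, J. P. (1980). Control of directional errors with stagewise multiple test procedures. \emph{Ann. Statist.} 8.
\item Stephens, M. (2017). False discovery rates: a new deal. \emph{Biostatistics} 18.
\item Tukey, J. W. (1991). The philosophy of multiple comparisons. \emph{Statist. Sci.} 6.
\item van Beek, P. (1972). An application of Fourier methods to the problem of sharpening the Berry--Esseen inequality. \emph{Z. Wahrsch. Verw. Gebiete} 23.
\item Wu, Y. and Verd\'u, S. (2010). The impact of constellation cardinality on Gaussian channel capacity. \emph{Proc. 48th Allerton Conference}.
\item Yu, C. and Hoff, P. D. (2019). Adaptive sign error control. \emph{J. Statist. Plann. Inference} 201. arXiv:1801.00152.
\item Zhao, Q., Small, D. S. and Su, W. (2019). Multiple testing when many $p$-values are uniformly conservative, with application to testing qualitative interaction in educational interventions. \emph{J. Amer. Statist. Assoc.} 114.
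\end{list}

\end{document}
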